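\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm,algpseudocode,hyperref}
\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Stable Matching with Few Deviators: One Side versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glitzner, Kwanashie and Manlove studied matchings under strict preferences in which no agent from a given set $D$ of \emph{deviators} belongs to a blocking pair. They proved that deciding whether a {\sc Stable Marriage} instance has such a perfect matching is {\sf NP}-complete, even with all deviators on one side. They also conjectured that the associated {\sc Stable Roommates} optimisation problems are not fixed-parameter tractable in $|D|$.

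We show that the bipartite problem is governed by the number $\kappa$ of deviators on the side that has fewer of them. With $n$ agents, a maximum-cardinality matching in which no deviator blocks can be found, if one exists, in $2^{O(|D|\log|D|)}n^{\kappa+O(1)}$ time. Under SETH, $O(n^{\kappa-1-\varepsilon})$ time is impossible for every fixed $\kappa\ge3$. Under ETH, the first factor cannot be reduced to $2^{o(|D|\log|D|)}$, even for $\kappa=0$. Thus the problem is fixed-parameter tractable in $|D|$ when the deviators lie on one side, whereas we prove it {\sf W[SAT]}-hard when they lie on both. The hardness extends to {\sc Stable Roommates} and confirms the conjecture unless {\sf FPT}={\sf W[SAT]}. Finally, with unrestricted $|D|$, we prove that the roommates existence problem is {\sf NP}-complete for lists of length at most 3. This improves the earlier bound of 5 and is tight unless {\sf P}={\sf NP}.
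\end{abstract}

\section{Introduction}\label{sec:intro}

In the {\sc Stable Roommates} problem with incomplete lists ({\sc sri}), each agent ranks the agents it would accept as a partner. The aim is to pair agents so that no two of them would rather be with each other. {\sc Stable Marriage} ({\sc smi}) is the bipartite case. An {\sc smi} instance always has a stable matching \cite{GS}, but it may be smaller than a maximum-cardinality matching. An {\sc sri} instance may have no stable matching, although existence can be tested efficiently \cite{Irving}.

Glitzner, Kwanashie and Manlove \cite{GKM} proposed to require stability only for a set $D$ of \emph{deviators}, the agents who would actually look for a better partner. Blocking pairs between the other agents, the \emph{conformists}, are tolerated. Their main theorem says that deciding whether an {\sc smi} instance has a perfect matching with no blocking deviator is {\sf NP}-complete, even if lists have length at most 3 and all deviators lie on one side. For {\sc sri}, with no requirement on the size, they obtained {\sf NP}-completeness for lists of length at most 5.

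In these hard instances a constant fraction of the agents are deviators. The model is most attractive, however, when deviators are rare.

\medskip\noindent\textbf{Question:} Does the problem remain intractable when there are only a few deviators?\medskip

The algorithms of \cite{GKM} try every possible partner for every deviator, which takes $n^{|D|+O(1)}$ time in the worst case. The authors conjectured that minimising the number of blocking pairs that contain a deviator is not fixed-parameter tractable in $|D|$, whether over all matchings or over the maximum-cardinality matchings of an {\sc sri} instance. Since their main theorem needs deviators on one side only, a second question arises.

\medskip\noindent\textbf{Question:} Does it matter on which sides of the market the deviators lie?\medskip

Under standard complexity assumptions, the answer to both questions is yes.

\subsection{Our Contributions}

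For an {\sc smi} instance with $n$ agents and lists of length at most $d$, let $\kappa\le\lambda$ be the numbers of deviators on the two sides. Our main result refines the {\sf NP}-completeness theorem of \cite{GKM} to nearly matching upper and lower bounds.

\begin{theorem}\label{thm:main}
Consider the problem of deciding whether an {\sc smi} instance has a maximum-cardinality matching in which no deviator blocks.
\begin{enumerate}
\item[(a)] It is solvable in $(\lambda!)^2(d+1)^{\kappa}n^{O(1)}$ time. In particular, it is fixed-parameter tractable in $|D|$ when all deviators lie on one side.
\item[(b)] It is {\sf W[SAT]}-hard with respect to $|D|$. Under SETH, for every fixed $\kappa=\lambda\ge3$ and every $\varepsilon>0$, it has no $O(n^{\kappa-1-\varepsilon})$-time algorithm.
\item[(c)] Under ETH, it has no $2^{o(|D|\log|D|)}n^{O(1)}$-time algorithm, even when $\kappa=0$.
\end{enumerate}
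The lower bounds hold for perfect matchings, with every conformist ranking at most 3 agents.
\end{theorem}

Parts (a), (b) and (c) are proved in Theorems \ref{thm:alg}, \ref{thm:two} and \ref{thm:one}. The deviators in (b) have long lists, which is unavoidable given the fixed-parameter algorithm of \cite{GKM} for $(|D|,d)$. We also prove the following.
\begin{itemize}
\item In {\sc sri}, deciding whether there is a matching with no blocking deviator is {\sf W[SAT]}-hard in $|D|$. Together with (b), this confirms the conjecture of \cite{GKM} unless {\sf FPT}={\sf W[SAT]} (Corollary \ref{cor:conj}).
\item With unrestricted $|D|$, that problem is {\sf NP}-complete for lists of length at most 3, even on planar graphs (Theorem \ref{thm:three}). Lists of length at most 2 are tractable \cite{GKM}, so no gap remains.
\item The number of blocking pairs that contain a deviator can be minimised in $(d+1)^{|D|}n^{O(1)}$ time. For maximum-cardinality matchings, SETH excludes $O(n^{|D|-2-\varepsilon})$ time for every fixed $|D|\ge4$, even in {\sc smi} with all deviators on one side (Section \ref{sec:min}).
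\end{itemize}

\subsection{Structure of the Paper}

Section \ref{sec:back} fixes notation and reviews earlier work. Section \ref{sec:hard} proves the lower bounds for the existence problems, and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:min} treats the two minimisation objectives. Section \ref{sec:conc} collects the results and the remaining questions.

\section{Background}\label{sec:back}

\subsection{Formal Definitions}

We write $[L]=\{1,\dots,L\}$.

\begin{definition}[Instances and matchings]
An {\sc sri} instance $I$ consists of an \emph{acceptability graph} on $n$ agents and, for each agent, a strict ranking of its neighbours. It is an {\sc smi} instance if the graph is bipartite, with given sides $U$ and $W$. A matching $M$ is a set of disjoint edges, and $M(x)$ is the partner of $x$. Every agent prefers any neighbour to being unmatched.
\end{definition}

\begin{definition}[Deviator-stability]
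An edge \emph{blocks} $M$ if each of its agents prefers the other to its situation in $M$. Given a set $D$ of deviators, a blocking pair is \emph{$D$-blocking} if it contains a deviator. A matching with no $D$-blocking pair is \emph{$D$-stable}.
\end{definition}

Preference lists are written from best to worst, and $[X]$ in a list stands for the agents of the set $X$ in any order. Unspecified rankings are arbitrary. We use the problem names of \cite{GKM}, omitting the suffix {\sc Dec}.

\begin{problemBox}
{\sc 0-Deviator-Max-smi}\\
\textbf{Input:} An {\sc smi} instance $I$ and a set $D$ of agents.\\
\textbf{Question:} Is some maximum-cardinality matching of $I$ $D$-stable?
\end{problemBox}

{\sc 0-Deviator-Perfect-smi} asks instead for a $D$-stable perfect matching, and {\sc 0-Deviator-sri} for any $D$-stable matching of an {\sc sri} instance. {\sc Deviator-sri} minimises the number of $D$-blocking pairs over all matchings. {\sc Deviator-Max-sri} and {\sc Deviator-Max-smi} minimise it over maximum-cardinality matchings. {\sc Deviator-BA-Max-smi} minimises the number of blocking deviators over maximum-cardinality matchings.

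The class {\sf W[SAT]} consists of the problems with a parametrised reduction to {\sc Weighted Formula Satisfiability}: given a Boolean formula and a parameter $r$, is there a satisfying assignment with exactly $r$ true variables? It contains {\sf W[$t$]} for every $t$ \cite{FG}. The Exponential Time Hypothesis (ETH) excludes $2^{o(N)}$-time algorithms for {\sc 3-sat} on $N$ variables. The Strong Exponential Time Hypothesis (SETH) says that for each $\varepsilon>0$ there is a $q$ such that {\sc $q$-sat} has no $O(2^{(1-\varepsilon)N})$-time algorithm \cite{IP,IPZ}.

\subsection{Related Work}

The closest work is \cite{GKM}, whose two {\sf NP}-completeness results are its Theorems 3.1 and 3.5. That paper also shows that the optimisation problems are in {\sf FPT} for $(|D|,d)$, and in {\sf XP} for $|D|$ combined with the optimum.

Deviator-stability is a special case of stability with free edges, for which Cechl\'arov\'a and Fleiner \cite{CF} proved {\sf NP}-completeness in {\sc sri}. As noted in \cite{GKM}, their reduction also applies to deviators. In the bipartite setting, Askalidis et al.\ \cite{Ask} studied the same relaxation as social stability, and gave an efficient algorithm when only a constant number of pairs may block. A single deviator, by contrast, can lie in linearly many such pairs. Parametrised hardness of almost-stable matching is known for other parameters, including the number of blocking pairs \cite{CHSY,Gupta}. Mnich and Schlotter \cite{MS} classified the case in which a few distinguished agents must be \emph{matched}.

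Several of our ingredients have earlier sources. A conformist that ranks a deviator between two possible partners appears in the variable gadget of \cite{GKM}, which derives from \cite{BMM}. Cyclic triangles that force agents to be matched, and the truncation of lists after guessing partners, are also used in \cite{GKM}. Grouping variables to obtain ETH and SETH bounds is standard \cite{LMS,PW}. The exchange argument in Section \ref{sec:alg} adapts the stable improvement cycles of Erdil and Ergin \cite{EE}, and its conclusion resembles the existence of an underdemanded school used by Tang and Yu \cite{TY}. Our candidate partners form a greedy basis in a matroid, a simple case of the representative-set method \cite{Marx}.

\section{Lower Bounds for Deviator-Stability}\label{sec:hard}

A deviator's position in its own list can store a large number. We will build gadgets in which conformists evaluate a formula on these numbers. The following problem is a convenient starting point.

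\begin{problemBox}
{\sc Sum-Formula}\\
\textbf{Input:} Positive integers $h,L,\sigma$ with $h\le\sigma\le hL$, and a formula $\Phi$ built with binary $\land$ and $\lor$ from \emph{tests} ``$t_i\in S$'', where $i\in[h]$ and $S\subseteq[L]$ is given as a bit vector.\\
\textbf{Question:} Does some $t\in[L]^h$ with $\sum_i t_i=\sigma$ satisfy $\Phi$?
\end{problemBox}

Let $\mu\ge1$ be the largest number of leaves of $\Phi$ that test the same coordinate, and put $m=\mu hL$.

\begin{lemma}\label{lem:sum}
{\sc Sum-Formula} is {\sf W[SAT]}-hard with respect to $h$. Under ETH, it has no $f(h)m^{o(h)}$-time algorithm for any computable $f$. Under SETH, it has no $O(m^{h-1-\varepsilon})$-time algorithm for any fixed $h\ge3$ and $\varepsilon>0$.
\end{lemma}

\begin{proof}
First we show how to introduce the sum condition. Given a formula of tests over $[B]^r$, put $h=r+1$, $L=rB$ and $\sigma=rB+1$, and add the conjuncts $t_i\in[B]$ for $i\le r$. Every vector in $[B]^r$ extends to a vector in $[L]^h$ with sum $\sigma$. So the result is a yes-instance exactly when the given formula is satisfiable over $[B]^r$.

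Now take an instance of {\sc Weighted Formula Satisfiability} with variables $x_1,\dots,x_B$, and push all negations to the leaves. Replace $x_v$ by $\bigvee_{i\le r}(t_i=v)$ and $\neg x_v$ by $\bigwedge_{i\le r}(t_i\ne v)$. Add the conjuncts $(t_i\ne v)\lor(t_j\ne v)$ for all $v$ and all $i<j\le r$. The satisfying vectors are exactly the orderings of the true variables in satisfying assignments of weight $r$. This is a polynomial-time reduction with $h=r+1$, which proves {\sf W[SAT]}-hardness. Finding an $r$-clique is a special case, with one clause $\neg x_u\lor\neg x_v$ per non-edge. Under ETH, this case has no $f(r)B^{o(r)}$-time algorithm \cite{CHKX}, which gives the second statement.

For the third, we may assume $\varepsilon<1$. Split the $N$ variables of a $q$-CNF formula into $r=h-1$ groups of size at most $\lceil N/r\rceil$. Let $B=2^{\lceil N/r\rceil}$, and let $t_i\in[B]$ encode an assignment to group $i$. Each literal becomes a test. Both $m$ and the construction time are at most $2^{N/r}N^{O(1)}$. An $O(m^{r-\varepsilon})$-time algorithm would therefore solve {\sc $q$-sat} in $2^{(1-\varepsilon/r)N}N^{O(1)}$ time for every $q$.
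\end{proof}

\subsection{Evaluating Formulas with Conformists}

We use the Bene\v{s} network \cite{Benes,Leighton}. For each power of two $r\ge2$, this is an acyclic digraph with $r$ inputs (sources), $r$ outputs (sinks), $O(r\log r)$ vertices, and all in-degrees and out-degrees at most 2. Every bijection from inputs to outputs is realised by vertex-disjoint paths. The network consists of two back-to-back butterfly networks and can be written down in near-linear time.

Given sets of agents $X\subseteq U$ and $Y\subseteq W$, we build a \emph{switch} between them as follows. Take the smallest Bene\v{s} network with at least $\max(|X|,|Y|)$ inputs. For each vertex $v$, create adjacent conformists $v^-\in W$ and $v^+\in U$. For each arc $(v,w)$, join $v^+$ to $w^-$. Join each agent of $X$ to $v^-$ for its own input $v$, and each agent of $Y$ to $v^+$ for its own output $v$. The new agents have degree at most 3, and each agent of $X\cup Y$ gains one neighbour.

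\begin{lemma}\label{lem:switch}
Let $X'\subseteq X$ and $Y'\subseteq Y$. The edges of the switch contain a matching covering exactly the new agents and $X'\cup Y'$ if and only if $|X'|=|Y'|$.
\end{lemma}

\begin{proof}
The condition is necessary because the new agents are split equally between the sides. If it holds, take disjoint paths from the inputs of $X'$ to the outputs of $Y'$. Use the edges for the arcs of these paths, the edges at $X'\cup Y'$, and $\{v^-,v^+\}$ for every vertex $v$ on none of the paths.
\end{proof}

A \emph{network} is a digraph, possibly with parallel arcs, whose nodes have integer balances $b(v)$ summing to zero. A \emph{flow} is a set of arcs in which out-degree minus in-degree equals $b(v)$ at every node $v$. Some arcs are \emph{gates} and carry a label $(i,a)\in[h]\times[L]$. For $t\in[L]^h$, such a gate is \emph{open} if $t_i\le a$ and \emph{shut} otherwise. The \emph{size} of a network is its number of nodes and arcs plus $\sum_v|b(v)|$.

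The \textbf{network gadget} consists of the following conformists. Each arc $e$ gives two adjacent agents $e^-\in W$ and $e^+\in U$. For each node $v$, we place a switch between two sets:
\begin{itemize}
\item $X_v$ contains $e^+$ for each arc $e$ entering $v$, and $\max(b(v),0)$ further agents of $U$;
\item $Y_v$ contains $e^-$ for each arc $e$ leaving $v$, and $\max(-b(v),0)$ further agents of $W$.
\end{itemize}
A perfect matching \emph{uses} the arc $e$ if it does not contain $\{e^-,e^+\}$.

We \emph{attach} the gadget to deviators $u_1,\dots,u_h\in U$. Each $u_i$ has $L$ neighbours $p_{i,1},\dots,p_{i,L}$ outside the gadget, called its \emph{options}. Let $G_{i,a}$ be the set of agents $e^-$ for gates $e$ labelled $(i,a)$. The lists are
\begin{align*}
u_i&:\ p_{i,1}\ \ [G_{i,1}]\ \ p_{i,2}\ \ [G_{i,2}]\ \cdots\ p_{i,L}\ \ [G_{i,L}],\\
e^-&:\ e^+\ \ u_i\ \ (\text{the switch neighbour of }e^-)\qquad\text{for }e^-\in G_{i,a}.
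\end{align*}
No other edge leaves the gadget, and all of its agents have lists of length at most 3. A network of size $O(m)$ gives a gadget with $O(m\log m)$ agents, constructible in near-linear time. By exchanging the roles of the sides, we can also attach a gadget to deviators in $W$.

\begin{lemma}\label{lem:gadget}
The sets of arcs used by perfect matchings of the gadget are exactly the flows. Every perfect matching $M$ of an instance containing the attached gadget matches the gadget internally, so that $M(u_i)=p_{i,t_i}$ for some $t\in[L]^h$. The $D$-blocking pairs of $M$ that meet the gadget correspond one-to-one to the used gates that are shut for $t$.
\end{lemma}

\begin{proof}
Fix the set of used arcs. The switch at $v$ must cover the further agents in $X_v\cup Y_v$ and those members of $X_v\cup Y_v$ that belong to used arcs. By Lemma \ref{lem:switch}, this is possible exactly when the balance equation holds at $v$.

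The gadget has equally many agents on each side, because the balances sum to zero. Its agents in $U$ have no neighbours outside it. A perfect matching therefore matches them onto its agents in $W$.

The only edges between the gadget and $D$ are the pairs $\{u_i,e^-\}$ with $e^-\in G_{i,a}$. Here $u_i$ prefers $e^-$ to its partner exactly when $a<t_i$. Also, $e^-$ prefers $u_i$ to its partner exactly when $e$ is used.
\end{proof}

A gate checks only an upper bound on $t_i$. To check membership in an arbitrary set, we force all open gates to be used and let their effects cancel in a telescoping sum.

\begin{lemma}\label{lem:formula}
From a {\sc Sum-Formula} instance one can construct, in near-linear time, a network $\mathcal N(\Phi,\sigma)$ of size $O(m)$ with $2\mu$ gates of each label, such that the following hold for all $t\in[L]^h$.
\begin{enumerate}
\item[(i)] If $\sum_i t_i=\sigma+x$ with $x>0$, then every flow contains at least $2\mu x$ shut gates.
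\item[(ii)] If $\sum_i t_i=\sigma$, then a flow without shut gates exists if and only if $t$ satisfies $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent $\Phi$ by a series-parallel digraph $H$ from $s$ to $s'$. Each leaf $\ell$ is an arc $(\alpha_\ell,\beta_\ell)$, conjunction is series composition, and disjunction is parallel composition.

Suppose that $\ell$ tests $t_i\in S$. Let $\chi_\ell$ be the indicator function of $S$, with $\chi_\ell(L+1)=0$. For each $a\in[L]$, create a \emph{link} labelled $(i,a)$. This link is the ordered pair
\[
(\alpha_\ell,\beta_\ell),\qquad(\beta_\ell,\alpha_\ell)\qquad\text{or}\qquad(s,s),
\]
according as $\chi_\ell(a)-\chi_\ell(a+1)$ is $1$, $-1$ or $0$. After doing this for all leaves, add links $(s,s)$ until every label occurs on exactly $\mu$ links.

The network has the nodes of $H$ and two new nodes $g^+,g^-$. Each link $(v,w)$ gives two gates $(v,g^-)$ and $(g^+,w)$, both with the label of the link. Each leaf gives one ordinary \emph{return arc} $(\beta_\ell,\alpha_\ell)$. There are no other arcs. With $K=\mu(h(L+1)-\sigma)$, the nonzero balances are
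\[
b(s)=1,\qquad b(s')=-1,\qquad b(g^+)=K,\qquad b(g^-)=-K.
\]
The size is $O(m)$, since $\Phi$ has at most $\mu h$ leaves and $K\le m$.

Every flow contains exactly $K$ gates leaving $g^+$ and $K$ gates entering $g^-$. If $\sum_i t_i=\sigma+x$, the number of open gates of each kind is $\mu\sum_i(L+1-t_i)=K-\mu x$. This proves (i).

For (ii), we have $x=0$, so a flow without shut gates contains every open gate. On the nodes of $H$, the two gates of a link $(v,w)$ have the same effect as one unit sent from $v$ to $w$. The open links of a leaf $\ell$ that tests $t_i$ therefore send a net amount
\[
\sum_{a=t_i}^{L}\bigl(\chi_\ell(a)-\chi_\ell(a+1)\bigr)=\chi_\ell(t_i)
\]
from $\alpha_\ell$ to $\beta_\ell$. Put $\varphi(\ell)=\chi_\ell(t_i)-1$ if the return arc of $\ell$ is chosen, and $\varphi(\ell)=\chi_\ell(t_i)$ otherwise. The open gates and the chosen return arcs form a flow exactly when $\varphi$ is conserved at the inner nodes of $H$ and carries one net unit from $s$ to $s'$.

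If $t$ satisfies $\Phi$, then $H$ has an $s$--$s'$ path of true leaves. Choosing the return arcs of all true leaves off this path gives a flow. Conversely, suppose that $\varphi$ is conserved at the inner nodes. By induction, the net amount through the subgraph of any false subformula is at most 0. This holds for a false leaf, the amounts through two parts in series are equal, and the amounts through two parts in parallel add. A net amount of 1 thus implies that $\Phi$ is true.
\end{proof}

It remains to stop the deviators from choosing a vector $t$ whose sum is below $\sigma$. We give two ways of doing so here, and a third in Section \ref{sec:min}.

\subsection{Bipartite Graphs with Deviators on Both Sides}

\begin{theorem}\label{thm:two}
The following hold for {\sc 0-Deviator-Perfect-smi} and {\sc 0-Deviator-Max-smi}, even if every conformist ranks at most 3 agents.
\begin{enumerate}
\item[(i)] They are {\sf W[SAT]}-hard with respect to $|D|$.
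\item[(ii)] Under ETH, they have no $f(|D|)n^{o(|D|)}$-time algorithm for any computable $f$.
\item[(iii)] Under SETH, for every fixed $h\ge3$ and $\varepsilon>0$, they have no $O(n^{h-1-\varepsilon})$-time algorithm on instances with $h$ deviators on each side.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a {\sc Sum-Formula} instance, create deviators $u_i\in U$ and $w_i\in W$ for $i\in[h]$. For each $(i,a)\in[h]\times[L]$, create conformists $p_{i,a}\in W$ and $q_{i,a}\in U$ with lists
\[
p_{i,a}:\ q_{i,a}\ \ u_i,\qquad\qquad q_{i,a}:\ p_{i,a}\ \ w_i.
\]
The options of $u_i$ are $p_{i,1},\dots,p_{i,L}$. The options of $w_i$ are $q_{i,L},\dots,q_{i,1}$, in this reversed order. Attach the gadget of $\mathcal N(\Phi,\sigma)$ to the $u_i$. To the $w_i$, attach the gadget of a \emph{counter} network. It has two nodes, with balances $\sigma$ and $-\sigma$, and one gate of each label from the first node to the second.

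By Lemma \ref{lem:gadget}, a perfect matching matches both gadgets internally and gives each $u_i$ an option $p_{i,t_i}$. Then $q_{i,t_i}$ must be matched to $w_i$, and $p_{i,a}$ to $q_{i,a}$ for $a\ne t_i$. Conversely, every $t\in[L]^h$, together with any flow in each of the two networks, arises from a perfect matching. No option blocks with its deviator, since it is matched either to that deviator or to its first choice. So a perfect matching is $D$-stable exactly when neither flow contains a shut gate.

The deviator $w_i$ holds its $(L+1-t_i)$th option, so exactly $t_i$ of its gates are open. Hence the counter has a flow without shut gates if and only if $\sum_i t_i\ge\sigma$. By Lemma \ref{lem:formula}, both networks have such flows if and only if $\sum_i t_i=\sigma$ and $t$ satisfies $\Phi$.

The instance has $2h$ deviators and $O(m\log m)$ agents and edges, and is built in near-linear time. Lemma \ref{lem:sum} now gives all three statements for perfect matchings, with logarithmic factors absorbed by decreasing $\varepsilon$. For maximum-cardinality matchings, first reject the instance if it has no perfect matching. This test takes $O(n^{3/2})$ time \cite{HK}, which does not affect (iii), as we may assume $\varepsilon<1/2$.
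\end{proof}

\subsection{Bipartite Graphs with Deviators on One Side}

With deviators on one side only, we control the sum by prescribing how often each value occurs.

\begin{theorem}\label{thm:one}
Restrict {\sc 0-Deviator-Perfect-smi} or {\sc 0-Deviator-Max-smi} to instances in which all deviators lie on one side and every conformist ranks at most 3 agents. Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] Under ETH, there is no $2^{o(|D|\log|D|)}n^{O(1)}$-time algorithm.
\item[(ii)] Under SETH, there is no $|D|^{(1-\varepsilon)|D|}n^{O(1)}$-time algorithm.
\item[(iii)] Under SETH, there is a constant $d=d(\varepsilon)$ such that instances with all lists of length at most $d$ cannot be solved in $d^{(1-\varepsilon)|D|}n^{O(1)}$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, it suffices to treat perfect matchings. Take a $q$-CNF formula on $N$ variables and an integer $\gamma\ge1$, to be chosen below. Split the variables into $h=\lceil N/\gamma\rceil$ groups of size at most $\gamma$. With $L=2^\gamma$, the formula becomes a formula $\Phi$ of tests over $[L]^h$.

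We build one instance for each \emph{histogram}, that is, each vector $(c_1,\dots,c_L)$ of nonnegative integers with sum $h$. Its deviators are $u_1,\dots,u_h\in U$. Each option $p_{i,a}$ ranks a new conformist $q_{i,a}\in U$ first and $u_i$ second. For each $a$, place a switch between $\{q_{1,a},\dots,q_{h,a}\}$ and a set of $c_a$ new conformists in $W$. Attach the gadget of $\mathcal N(\Phi,\sigma)$, where $\sigma=\sum_a ac_a$.

In a perfect matching, $q_{i,a}$ is matched into its switch exactly when $t_i=a$. By Lemma \ref{lem:switch}, these switches can be completed exactly when each value $a$ occurs $c_a$ times in $t$. In that case $\sum_i t_i=\sigma$. Again, no option blocks with its deviator. By Lemmas \ref{lem:gadget} and \ref{lem:formula}, a $D$-stable perfect matching exists if and only if some $t$ with this histogram satisfies $\Phi$. Trying all histograms thus decides satisfiability.

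For (i) and (ii), choose $\gamma=\lceil\log_2N-\log_2\log_2N\rceil$. Each instance has polynomial size, there are at most $2^{h+L}=2^{o(N)}$ histograms, and $h\log_2h=(1+o(1))N$. The two excluded algorithms would solve {\sc $q$-sat} in $2^{o(N)}$ and $2^{(1-\varepsilon+o(1))N}$ time, respectively.

For (iii), suppose that such an algorithm exists for every $d$, and fix $q$. The sparsification lemma \cite{IP,IPZ} rewrites the formula, in $2^{\varepsilon N/4}N^{O(1)}$ time, as a disjunction of at most $2^{\varepsilon N/4}$ $q$-CNF formulas in which each variable occurs at most $c=c(q,\varepsilon)$ times. For each of them $\mu\le c\gamma$, so all lists have length at most $d=L(1+2c\gamma)$. Choose a constant $\gamma$ large enough that $d\le L^{1+\varepsilon/2}$. There are now at most $(h+1)^L=N^{O(1)}$ histograms. The total time is at most
\[
2^{\varepsilon N/4}\,2^{(1-\varepsilon)(1+\varepsilon/2)N}N^{O(1)}\le2^{(1-\varepsilon/4)N}N^{O(1)}.
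\]
Since $q$ was arbitrary, this contradicts SETH.
\end{proof}

Part (iii) shows that, for large constant $d$, the enumeration of partners in \cite{GKM} is essentially optimal under SETH.

\subsection{General Acceptability Graphs}

In {\sc sri}, odd cycles can take the place of the cardinality requirement.

\begin{lemma}\label{lem:odd}
Consider an odd cycle in which each agent prefers its successor to its predecessor and each edge contains a deviator. In every $D$-stable matching, some agent of the cycle has a partner that it prefers to its predecessor and that is not its successor.
\end{lemma}

\begin{proof}
Suppose not. As the cycle is odd, some agent $c$ is not matched along it. Then $c$ prefers its predecessor $c'$ to its situation. The agent $c'$ is not matched to its successor $c$, so it does no better than its own predecessor. Hence $\{c',c\}$ is $D$-blocking.
\end{proof}

An \textbf{enforcer} for a set $X$ of agents consists of deviators $z_0,z_2,z_3$ and a conformist $z_1$, with lists
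\[
z_0:\ [X]\ \ z_1,\qquad z_1:\ z_0\ \ z_2\ \ z_3,\qquad z_2:\ z_3\ \ z_1,\qquad z_3:\ z_1\ \ z_2.
\]
Each agent of $X$ appends $z_0$ to its list.

\begin{lemma}\label{lem:enf}
Every $D$-stable matching gives each agent of $X$ a partner that it prefers to $z_0$. Conversely, if a matching does so and contains $\{z_0,z_1\}$ and $\{z_2,z_3\}$, then no agent of the enforcer blocks.
\end{lemma}

\begin{proof}
Lemma \ref{lem:odd}, applied to $z_1z_2z_3$, forces the pair $\{z_0,z_1\}$. Then $z_0$ prefers every agent of $X$ to its partner, which gives the first statement. For the second, every edge at the enforcer contains $z_1$, $z_2$ or an agent of $X$, and that agent does not prefer the edge to its partner.
\end{proof}

\begin{theorem}\label{thm:sri}
Even if every conformist ranks at most 4 agents, {\sc 0-Deviator-sri} is {\sf W[SAT]}-hard with respect to $|D|$. With the same restriction, it has no $f(|D|)n^{o(|D|)}$-time algorithm for computable $f$ under ETH, and no $O(n^{h-1-\varepsilon})$-time algorithm under SETH when $|D|=2h+3$, for any fixed $h\ge3$ and $\varepsilon>0$.
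\end{theorem}

\begin{proof}
Add one enforcer for $X=U$ to the instance of Theorem \ref{thm:two}. Since $|U|=|W|$, Lemma \ref{lem:enf} shows that a deviator-stable matching of the new instance restricts to a deviator-stable perfect matching of the old one. It also shows that each such perfect matching extends to the new instance.
\end{proof}

Solving an optimisation problem reveals whether its optimum is zero. Theorems \ref{thm:two} and \ref{thm:sri} therefore settle the conjecture in \cite[Section 8]{GKM}.

\begin{corollary}\label{cor:conj}
Unless {\sf FPT}={\sf W[SAT]}, neither {\sc Deviator-sri} nor {\sc Deviator-Max-sri} is fixed-parameter tractable with respect to $|D|$.
\end{corollary}

If many deviators are allowed, then all lists can be made short.

\begin{theorem}\label{thm:three}
{\sc 0-Deviator-sri} is {\sf NP}-complete, even if the acceptability graph is planar and all lists have length at most 3.
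\end{theorem}

\begin{proof}
Membership in {\sf NP} is clear. We reduce from {\sc Planar 3-sat} \cite{Lich}, in which clauses have at most three literals and the variable--clause incidence graph is planar. We may assume that no clause contains a variable twice. We may also assume that each variable occurs at least twice, since a variable occurring once can be removed together with its clause. Fix a planar embedding.

For a variable with $\rho$ occurrences, numbered in their cyclic order, the \textbf{variable gadget} is a cycle $x_1y_1\cdots x_\rho y_\rho$ of conformists. With indices modulo $\rho$, the lists are
\begin{align*}
x_j&:\ y_j\ \ e(x_j)\ \ y_{j-1}&&\text{if occurrence $j$ is unnegated},\\
x_j&:\ y_{j-1}\ \ e(x_j)\ \ y_j&&\text{if occurrence $j$ is negated},\\
y_j&:\ x_j\ \ x_{j+1}.
\end{align*}
Each $y_j$ then receives its own enforcer, which adds a third entry to its list.

For a clause with $r$ literals, the \textbf{clause gadget} has a cycle $c_0c_1\cdots c_{2r}$ in which each agent prefers its successor to its predecessor. Its even-indexed agents are deviators, and its odd-indexed agents are conformists. For each $s\in[r]$, add a conformist $f_s$ and a deviator $e_s$, and set
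\[
c_{2s-1}:\ f_s\ \ c_{2s}\ \ c_{2s-2},\qquad f_s:\ c_{2s-1}\ \ e_s,\qquad e_s:\ f_s\ \ x(e_s).
\]
Here $x(e_s)$ is the agent $x_j$ for the occurrence that forms the $s$th literal of the clause, and $e(x_j)=e_s$.

All lists have length at most 3. The graph arises from the incidence graph by expanding vertices into cycles in their cyclic order, subdividing edges, and attaching pendant enforcers. It is therefore planar.

Suppose that the formula has a satisfying assignment. Match each $x_j$ to $y_j$ if its variable is true, and to $y_{j-1}$ otherwise. Then $x_j$ has its first choice exactly when its literal is true. Match the enforcers as in Lemma \ref{lem:enf}. In each clause, pick the index $s$ of a true literal, match $c_{2s-1}$ to $f_s$, and leave $e_s$ unmatched. Match $e_{s'}$ to $f_{s'}$ for $s'\ne s$, and match the remaining $2r$ agents of the cycle along the path that they form.

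No edge of a clause cycle blocks, since every agent on it is matched and ranks its predecessor last. Each $e_{s'}$ with $s'\ne s$ has its first choice, and so do both neighbours of $e_s$. No enforcer agent blocks. This covers all edges that contain a deviator, so the matching is $D$-stable.

Conversely, let $M$ be $D$-stable. By Lemma \ref{lem:enf}, each $y_j$ is matched within its variable cycle. Thus $M$ contains one of the two perfect matchings of that cycle, and this defines a truth assignment as above. In each clause, Lemma \ref{lem:odd} gives an $s$ with $\{c_{2s-1},f_s\}\in M$. Both neighbours of $e_s$ are then matched elsewhere, so $e_s$ is unmatched. Since $\{e_s,x(e_s)\}$ does not block, $x(e_s)$ has its first choice. Hence the $s$th literal is true.
\end{proof}

\section{A Parametrised Algorithm}\label{sec:alg}

We now show that partners need to be enumerated only on the side with fewer deviators. In this section, a \emph{solution} is a $D$-stable perfect matching.

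First we describe how to commit to an edge $\{x,y\}$. Suppose that $x$ prefers $z$ to $y$ and that $\{x,z\}$ contains a deviator. Then $z$ needs a partner better than $x$, so we delete the edges from $z$ to $x$ and to all agents that $z$ ranks below $x$. We make these deletions for all such $z$, and simultaneously make those obtained by exchanging $x$ and $y$. Finally, we remove $x$ and $y$. Call the resulting instance $I/\{x,y\}$. Its deviators are $D\setminus\{x,y\}$.

\begin{lemma}\label{lem:fix}
A matching $M$ containing $\{x,y\}$ is a solution of $I$ if and only if $M\setminus\{\{x,y\}\}$ is a solution of $I/\{x,y\}$.
\end{lemma}

\begin{proof}
A solution containing $\{x,y\}$ uses none of the deleted edges, since otherwise the corresponding $z$ would form a $D$-blocking pair with $x$ or $y$. Every blocking pair in the smaller instance also blocks in $I$. This proves one direction.

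Conversely, a perfect matching of $I/\{x,y\}$ gives each agent $z$ above a partner that it prefers to the whole deleted tail of its list. So no deleted edge blocks. An undeleted edge at $x$ or $y$ is not $D$-blocking, by the choice of the deletions. Every other edge survives and blocks in one instance exactly when it blocks in the other.
\end{proof}

Now suppose that $|U|=|W|$ and $D\subseteq U$. Let $C=U\setminus D$. For $X\subseteq W$, let $\nu(X)$ be the size of a maximum matching between $X$ and $C$. A perfect matching can exist only if $\nu(W)=|C|$. For a deviator $u$ and an agent $w$ on its list, define
\[
W_{u,w}=W\setminus\{w':u\text{ prefers }w'\text{ to }w\}.
\]
We call $\{u,w\}$ a \emph{candidate} if $\nu(W_{u,w}\setminus\{w\})=\nu(W_{u,w})$. The candidates can be computed in polynomial time.

\begin{lemma}\label{lem:few}
If $\nu(W)=|C|$, then each deviator belongs to at most $|D|$ candidates.
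\end{lemma}

\begin{proof}
Start with $X=W$ and delete the agents on the deviator's list one at a time, from best to worst. The nonnegative quantity $|X|-\nu(X)$ starts at $|W|-|C|=|D|$. It falls by one at each candidate and is unchanged at every other step.
\end{proof}

The next lemma is the key step, and it relies on all deviators being on the same side.

\begin{lemma}\label{lem:cand}
If $\varnothing\ne D\subseteq U$ and a solution exists, then some solution contains a candidate.
\end{lemma}

\begin{proof}
Choose a solution $M$ that minimises the sum of the ranks that the deviators give to their partners. Call $w\in W$ \emph{envied} if some deviator prefers $w$ to its own partner. Among those deviators, let $\operatorname{best}(w)$ be the one that $w$ ranks highest. Define a digraph on $W$:
\begin{itemize}
\item an envied agent $w$ has the single outgoing arc $w\to M(\operatorname{best}(w))$;
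\item any other agent $w$ has an arc $w\to M(c)$ for each conformist $c$ on its list.
\end{itemize}

We claim that no directed cycle contains an envied agent. Suppose that one does. For each arc $w\to w'$ of the cycle, give $w$ the new partner $M(w')$. This produces a perfect matching $M'$. Each deviator that changes partner is $\operatorname{best}(w)$ for an envied $w$ on the cycle, and it receives $w$. So no deviator is worse off, and at least one is better off.

To see that $M'$ is $D$-stable, let a deviator $u$ prefer $w$ to $M'(u)$. Then $u$ also prefers $w$ to $M(u)$, so $w$ is envied and $M'(w)$ is $M(w)$ or $\operatorname{best}(w)$. In the first case, $w$ prefers $M'(w)$ to $u$ because $M$ is $D$-stable. In the second, $\operatorname{best}(w)\ne u$ because $M'(u)\ne w$, and so $w$ prefers $M'(w)$ to $u$ by the definition of $\operatorname{best}(w)$. Thus $M'$ is a solution with a smaller rank sum. This contradiction proves the claim.

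Every envied agent has an arc to the partner of a deviator. If every deviator's partner could reach an envied agent, possibly by a path of length zero, there would be a walk visiting envied agents infinitely often. Some envied agent would then lie on a cycle. Hence there is a deviator $u$ such that the set $Z$ of agents reachable from $w=M(u)$, including $w$ itself, contains no envied agent. All agents that $u$ prefers to $w$ are envied, so $Z\subseteq W_{u,w}$.

Let $\Gamma$ be the set of conformists adjacent to $Z$. For each $c\in\Gamma$, the definition of the arcs gives $M(c)\in Z$. Also $M(c)\ne w$, since $w$ is matched to a deviator. Take a maximum matching between $W_{u,w}$ and $C$, and replace its edges at $\Gamma$ by the $|\Gamma|$ edges of $M$ at $\Gamma$. The retained edges avoid $\Gamma$ and therefore avoid $Z$. The result is a matching between $W_{u,w}$ and $C$ that is at least as large and does not cover $w$. So $\{u,w\}\in M$ is a candidate.
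\end{proof}

\begin{algorithm}[ht]
\caption{{\sc OneSide}$(I,D)$, for {\sc smi} instances with $|U|=|W|$ and $D\subseteq U$}\label{alg:one}
\begin{algorithmic}[1]
\If{$I$ has no perfect matching} \Return failure \EndIf
\If{$D=\varnothing$} \Return any perfect matching of $I$ \EndIf
\For{each candidate $\{u,w\}$, where $u\in D$}
  \State $M\gets$ {\sc OneSide}$(I/\{u,w\},D\setminus\{u\})$
  \If{$M\ne$ failure} \Return $M\cup\{\{u,w\}\}$ \EndIf
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Consider an {\sc smi} instance with $n$ agents, lists of length at most $d$, and $\kappa\le\lambda$ deviators on its two sides. In $(\lambda!)^2(d+1)^\kappa n^{O(1)}$ time, one can find a $D$-stable maximum-cardinality matching or report that none exists.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:fix} and \ref{lem:cand} and induction on $|D|$, Algorithm \ref{alg:one} returns a solution whenever one exists, and fails otherwise. By Lemma \ref{lem:few}, a call with $j$ deviators makes at most $j^2$ recursive calls, each with $j-1$ deviators. With at most $\lambda$ deviators, it therefore takes $(\lambda!)^2n^{O(1)}$ time.

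Next we pass from maximum-cardinality matchings to perfect ones. Let $\nu^*$ be the size of a maximum matching. Add $|W|-\nu^*$ dummy conformists adjacent to all original agents of $W$, and $|U|-\nu^*$ dummy conformists adjacent to all original agents of $U$. Order the dummies on each side, and append them in this order to the original lists. Order the original agents on each side with the deviators first, and let the dummies rank them in this order.

A perfect matching of the enlarged instance has exactly $\nu^*$ original edges. For the purpose of blocking along original edges, having a dummy partner is the same as being unmatched. So a solution restricts to a $D$-stable maximum-cardinality matching. Conversely, extend such a matching by pairing, on each side, the $j$th unmatched agent with the $j$th dummy of the opposite side. An original agent prefers a dummy to its partner only if its partner is a later dummy. In that case the preferred dummy holds an earlier agent and does not block with it. So this \emph{canonical extension} is a solution.

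Finally, assume that $W$ is the side with $\kappa$ deviators. For each of them, guess its original partner or that it is unmatched. There are at most $(d+1)^\kappa$ guesses. Because deviators come first in the order, each guess determines their partners in the canonical extension. Commit to these pairs one at a time using Lemma \ref{lem:fix}, and abandon the guess if a required edge is no longer present. The remaining instance has equal sides and at most $\lambda$ deviators, all on one side. Apply Algorithm \ref{alg:one} to it. By Lemma \ref{lem:fix}, every success yields a solution, and the guess that agrees with a $D$-stable maximum-cardinality matching succeeds.
\end{proof}

\section{Minimising Blocking Deviators and Blocking Pairs}\label{sec:min}

When no $D$-stable matching of the required size exists, one may minimise either of two measures of instability. They turn out to behave differently. For blocking deviators, Theorem \ref{thm:alg} extends directly.

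\begin{corollary}\label{cor:ba}
{\sc Deviator-BA-Max-smi} is solvable in $2^{|D|}(\lambda!)^2(d+1)^\kappa n^{O(1)}$ time.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:alg} with each $D'\subseteq D$ as the set of deviators. Return the matching found for a largest successful $D'$.
\end{proof}

For blocking pairs, we first show membership in {\sf XP} for $|D|$ alone. The algorithm of \cite{GKM} enumerates both the deviators' partners and the blocking pairs. The second enumeration can be replaced by weights.

\begin{theorem}\label{thm:xp}
{\sc Deviator-sri} and {\sc Deviator-Max-sri} are solvable in $(d+1)^{|D|}n^{O(1)}$ time.
\end{theorem}

\begin{proof}
Enumerate the consistent choices of a partner, or none, for every deviator. Fix one choice, and let $R$ be the set of conformists not matched to a deviator. The $D$-blocking pairs that avoid $R$ are now determined.

For $x\in R$, let $c(x)$ count the deviators who prefer $x$ to their situation. For a neighbour $y\in R$, let $c(x,y)$ count those among them whom $x$ prefers to $y$. Give the edge $\{x,y\}$ the weight
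\[
c(x)-c(x,y)+c(y)-c(y,x).
\]
For any matching on $R$, the number of $D$-blocking pairs meeting $R$ equals $\sum_{x\in R}c(x)$ minus the weight of the matching. So a maximum-weight matching, computable in polynomial time \cite{Edmonds}, is an optimal completion.

For the maximum-cardinality problem, add $n^2$ to each edge weight. Every matching had weight in $[0,n^2)$ before this change, so size now takes priority. Discard the choices whose completion is not a maximum-cardinality matching of the whole instance. In either problem, return the best matching found.
\end{proof}

For maximum-cardinality matchings, this exponent is optimal up to an additive constant under SETH, even when the deviators lie on one side.

\begin{theorem}\label{thm:bp}
Even if all deviators lie on one side and every conformist ranks at most 3 agents, {\sc Deviator-Max-smi} is {\sf W[SAT]}-hard with respect to $|D|$. Under SETH, this restriction has no $O(n^{|D|-2-\varepsilon})$-time algorithm for any fixed $|D|\ge4$ and $\varepsilon>0$.
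\end{theorem}

\begin{proof}
Given a {\sc Sum-Formula} instance, create deviators $u_0,u_1,\dots,u_h\in U$, and attach the gadget of $\mathcal N(\Phi,\sigma)$ to $u_1,\dots,u_h$. For each $i\in[h]$, build a path of conformists whose agents in $W$ are, from left to right,
\[
p_{i,1},\ r_{i,1},\ p_{i,2},\ r_{i,2},\ \dots,\ r_{i,L-1},\ p_{i,L},
\]
with one agent of $U$ between each two consecutive ones. Each displayed agent ranks its right neighbour, then a deviator, then its left neighbour, omitting absent neighbours. The deviator is $u_i$ for the options $p_{i,a}$, and $u_0$ for the agents $r_{i,a}$. Finally, $u_0$ ranks all the $r_{i,a}$, followed by a new conformist who accepts only $u_0$.

In a perfect matching, $u_0$ has its last choice and each other $u_i$ has an option $p_{i,t_i}$. For every $t$, the rest of each path has a unique perfect matching. The displayed agents to the left of $p_{i,t_i}$ get their first choices, and those to its right get their last choices. So path $i$ contributes exactly the $L-t_i$ $D$-blocking pairs $\{u_0,r_{i,a}\}$ with $a\ge t_i$.

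Put $\theta=hL-\sigma$ and $x=\sum_i t_i-\sigma$, and let $g$ be the number of used shut gates. By Lemma \ref{lem:gadget}, there are $\theta-x+g$ $D$-blocking pairs in total. This exceeds $\theta$ if $x<0$. It also exceeds $\theta$ if $x>0$, since then $g\ge2\mu x$ by Lemma \ref{lem:formula}(i). By Lemma \ref{lem:formula}(ii), a perfect matching with at most $\theta$ $D$-blocking pairs therefore exists exactly for the yes-instances of {\sc Sum-Formula}.

There are $h+1$ deviators and $O(m\log m)$ agents and edges. As in Theorem \ref{thm:two}, we reject instances with no perfect matching and apply Lemma \ref{lem:sum}.
\end{proof}

\section{Conclusion}\label{sec:conc}

A few deviators are enough to make deviator-stability intractable, but in a bipartite market they must lie on both sides. If blocking pairs are to be counted, one side suffices. Table \ref{tab} summarises the bounds.

\begin{table}[ht]
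\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\caption{Summary of bounds. Upper bounds omit a factor $n^{O(1)}$. The assumptions, and the ranges of $\kappa$ and $|D|$, are those of the cited theorems.}\label{tab}
\begin{tabular}{lll}
\toprule
Problem & Upper bound & Lower bounds\\
\midrule
{\sc 0-Deviator-Max-smi}, $\kappa=0$ & $(|D|!)^2$ [T\ref{thm:alg}] & no $2^{o(|D|\log|D|)}n^{O(1)}$ [T\ref{thm:one}]\\
{\sc 0-Deviator-Max-smi} & $(\lambda!)^2(d+1)^\kappa$ [T\ref{thm:alg}] & {\sf W[SAT]}-hard, no $O(n^{\kappa-1-\varepsilon})$ [T\ref{thm:two}]\\
{\sc Deviator-Max-smi} & $(d+1)^{|D|}$ [T\ref{thm:xp}] & {\sf W[SAT]}-hard, no $O(n^{|D|-2-\varepsilon})$ [T\ref{thm:bp}]\\
{\sc 0-Deviator-sri} & $(d+1)^{|D|}$ \cite{GKM} & {\sf W[SAT]}-hard [T\ref{thm:sri}], {\sf NP}-hard for $d=3$ [T\ref{thm:three}]\\
\bottomrule
\end{tabular}
\end{table}

Two gaps remain. For one-sided instances, our algorithm has the factor $(|D|!)^2$, while our SETH bound excludes only $|D|^{(1-\varepsilon)|D|}$. Can the square be removed? For {\sc 0-Deviator-sri}, the best exponent of $n$ lies, under SETH, between $|D|/2-O(1)$ and $|D|+O(1)$. In bipartite instances $\kappa\le|D|/2$, so the lower value is attained there. Can it also be attained in general graphs?

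\end{document}
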